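# One Reduction for Two Lower Bounds in Inductive Logic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kietz (1993) gave two lower bounds for deciding whether a single Horn clause is consistent with ground, function-free examples and background knowledge. The problem is PSPACE-hard for determinate clauses of arity two and unbounded depth, and NP-hard for nondeterminate clauses of arity two and depth one. His proofs are separate reductions, from automata intersection and from SAT. We obtain both bounds from one short reduction that starts from the definition of PSPACE. It has a single negative example, and its soundness is shown by writing down one substitution. The same construction shows that neither class is PAC-learnable with single clauses as hypotheses, unless RP = NP.

**Keywords:** Inductive Logic Programming, Consistency Problem, PAC-Learning.

## 1 Introduction

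Inductive Logic Programming (ILP) goes beyond propositional learning by letting hypotheses use variables and refer to background knowledge. The price of this expressiveness can be measured on the following decision problem.

**Definition 1 (Consistency problem).** Let $LH$ be a class of Horn clauses.

*Given:*

- background knowledge $B$, a finite set of ground function-free atoms;
- finite sets $E^+$ and $E^-$ of ground function-free atoms, the positive and negative examples.

*Decide* whether some $h\in LH$ is *consistent*, that is, whether $B\cup\{h\}$ is satisfiable, entails every atom of $E^+$, and entails no atom of $E^-$.

Determinate clauses of bounded depth and arity can be learned efficiently [4, 9]. Kietz [6, Theorems 10 and 16] showed that consistency becomes PSPACE-hard when the depth bound is dropped, and NP-hard when determinacy is dropped.

We give a simpler proof of both theorems. It differs from Kietz's in three ways.

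- It needs no intermediate complete problem. The positive examples are the pieces of the initial configuration of a Turing machine.
- It never analyses the shape of a consistent clause. If the machine does not accept, the substitutions covering the positive examples combine into one covering the negative example.
- It needs no second reduction. One additional predicate, true of all pairs, lowers the depth to one.

Section 2 fixes the definitions and discusses earlier work. Sections 3 and 4 prove the two theorems, and each ends with the consequence for PAC-learning.

## 2 Restricted Clauses and Earlier Proofs

All our examples use one unary predicate $p$ that does not occur in $B$. Entailment then takes a simple form.

**Definition 2 (Covering).** A clause $A\leftarrow L_1,\dots,L_k$ *covers* an example $e$ if some substitution $\theta$ satisfies $A\theta=e$ and $L_1\theta,\dots,L_k\theta\in B$.

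A definite clause $h$ covers $e$ exactly when $B\cup\{h\}\models e$. Indeed, if $p$ is absent from the head or present in the body, neither statement holds. Otherwise, the least model of $B\cup\{h\}$ consists of $B$ and the covered atoms.

Covering also says that $h$ $\theta$-subsumes the ground clause $e\leftarrow B$. Our results therefore hold for both formats of examples used in [6]. In either format, a clause without a head treats all examples alike, so we disregard such clauses.

The first restriction is due to Muggleton and Feng [9].

**Definition 3 (Determinate clause).** An ordered clause $A\leftarrow L_1,\dots,L_k$ is *determinate* if the following holds for each $j$. Every assignment to the variables of $A,L_1,\dots,L_{j-1}$ that puts $A$ in $E^+$ and $L_1,\dots,L_{j-1}$ in $B$ has exactly one extension to the variables of $L_j$ that puts $L_j$ in $B$. The clause is *2-determinate* if, in addition, all its predicates have arity at most two.

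**Definition 4 (Depth).** Terms of the head have depth 0. Any other term has depth $d+1$, where $d$ is the least depth of a term sharing a literal with it. A clause is *linked* if all its terms have finite depth. It is *12-nondeterminate* (read "one-two") if it is not determinate, has maximum depth one, and has maximum arity two.

On negative instances we shall rule out every Horn clause, including clauses with constants. So Definitions 3 and 4 need to be checked only for the clauses that we exhibit.

**Definition 5 (PAC-learnability).** A learner for $LH$ receives $B$, numbers $\varepsilon,\delta>0$, and a bound $s$ on the size of an unknown target clause in $LH$. It draws examples from an arbitrary distribution, labelled by the target. Determinacy refers to the positive examples in the support of this distribution. With probability at least $1-\delta$, the learner must output a clause in $LH$ of error at most $\varepsilon$. The class is *PAC-learnable* if this can be done in time polynomial in $|B|$, $s$, $1/\varepsilon$, $1/\delta$ and the size of an example.

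The parameter $s$ matters because consistent clauses may be exponentially long. Ten Cate, Funk, Jung and Lutz [2] point out that the derivation of Corollary 15 in [6] overlooks this. We treat learners both with and without this parameter. Cohen [3] proves non-learnability of determinate clauses for arbitrary hypothesis representations, under cryptographic assumptions.

**Earlier proofs.** The only earlier proof of the determinate bound that we know is Kietz's. It relies on Kozen's theorem that automata intersection is PSPACE-complete [7], and extracts an accepted word from a chain of literals in a consistent clause.

This extraction has a gap, because a chain may traverse a literal backwards. Take the automaton with initial state $s$, final state $z$, and transitions
$$a(s,q),\quad a(q,q),\quad a(z,z),\quad b(s,s),\quad b(q,s),\quad b(z,q).$$
It accepts no word. Yet in the notation of [6, Lemma 14], where $f$ marks final states, the clause
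$$h(X)\leftarrow a(X,Y),\ b(Z,Y),\ a(Z,Z),\ f(Z)$$
is linked and determinate, and subsumes the positive example. It subsumes neither negative example, since neither has an $a$-loop at a constant satisfying $f$. Our proof has no extraction step.

Kietz's nondeterminate bound adapts a SAT reduction of Haussler [5], and [2] develops that reduction further for a fixed set of predicates. For unrestricted conjunctive queries, consistency is coNEXPTIME-complete, by reductions from exponential tiling due to Willard [13] and to ten Cate and Dalmau [1]. These reductions do not address determinacy.

**Borrowed ideas.** Simulating a space-bounded machine by many small components goes back to Kozen [7]. Murawski, Ramsay and Tzevelekos [10, Appendix A] represent transitions by partial permutations that move tokens, and we claim no novelty for our encoding of this kind. That a deterministic computation may safely be followed in both directions is familiar from Lewis and Papadimitriou [8]. Looking at all covering substitutions together is the idea behind Plotkin's least general generalization [12] and the products in [1, 13]. Our negative example is a variant of Kietz's second one.

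Joining the head to every variable is done in [1, Theorem 2]. The queries there have depth one, so we do not claim the improvement from NP to PSPACE in Section 4 as a new bound. Our contribution is the short proof obtained by combining these ideas.

## 3 Hardness of Learning Determinate Horn Clauses

**Theorem 6.** *The consistency problem for 2-determinate Horn clauses of unbounded depth is PSPACE-hard under polynomial-time many-one reductions. This holds even if there is only one negative example and every background predicate is the graph of a partial injection.*

Let $L\in\mathrm{PSPACE}$. Take a deterministic one-tape machine $M$ for $L$ that stays within the first $n$ cells on input $w$, where $n>|w|$ is a polynomial in $|w|$. Let $Q$ be its set of states and $\Gamma$ its tape alphabet. The initial state is $q_0$. The accepting state $q_{\rm acc}\ne q_0$ has no outgoing transitions.

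Join the $n$ cells into a ring, which does not affect the run on $w$. We number the cells starting from the head, so the pair $(i,b)$ will mean that the cell $i$ places to the right of the head contains $b$.

**Definition 7 (Configurations and transitions).** Let $D=Q\cup(\mathbb Z_n\times\Gamma)$. A *configuration* is a subset of $D$ with exactly one state and exactly one pair $(i,b)$ for each $i\in\mathbb Z_n$. It is *doomed* if $M$ cannot reach $q_{\rm acc}$ from it in zero or more steps. The initial configuration on $w$ is denoted by $S_0$.

Suppose that a transition $\tau$ reads $a$ in state $q$, writes $a'$, enters $q'$, and moves the head by $d=\pm1$. Define a partial injection $f_\tau$ on $D$ by
$$q\mapsto q',\qquad (0,a)\mapsto(-d,a'),\qquad (i,b)\mapsto(i-d,b)\quad(i\ne0,\ b\in\Gamma).$$

Thus $\tau$ applies to a configuration $S$ exactly when $f_\tau$ is defined on all of $S$, and the result is $f_\tau(S)$. Moreover, whenever $f_\tau$ is defined on all of a set $S\subseteq D$:

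1. $S$ is a configuration if and only if $f_\tau(S)$ is one.
2. $S$ is a doomed configuration if and only if $f_\tau(S)$ is one.

Property (1) holds because $f_\tau$ is injective, sends states to states, and rotates the positions. Property (2) follows because a configuration to which $\tau$ applies is not accepting and, by determinism, has only one successor.

**Definition 8 (The learning problem).** The constants are the elements of $D$ and a new constant $\bot$. Each transition $\tau$ serves as a binary predicate. Put
$$
\begin{aligned}
B&=\{\tau(c,f_\tau(c)) \mid \tau\text{ a transition},\ c\in\operatorname{dom}f_\tau\}\ \cup\ \{\tau(\bot,\bot)\mid \tau\text{ does not enter }q_{\rm acc}\},\\
E^+&=\{p(c)\mid c\in S_0\},\qquad E^-=\{p(\bot)\}.
\end{aligned}
$$

This instance is computable from $w$ in polynomial time, and every predicate of $B$ is a partial injection. Theorem 6 therefore follows from the next two lemmas.

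**Lemma 9.** *If $M$ accepts $w$ by the transitions $\tau_1,\dots,\tau_k$, then the clause*
$$p(X_0)\leftarrow\tau_1(X_0,X_1),\ \dots,\ \tau_k(X_{k-1},X_k)$$
*is linked, 2-determinate and consistent.*

*Proof.* The clause is a chain, hence linked. Start with $X_0\in S_0$. The only possible value of $X_j$ is $f_{\tau_j}(X_{j-1})$. This value exists because $X_{j-1}$ lies in the configuration to which $\tau_j$ is applied. So the clause is determinate and covers $E^+$.

Starting with $X_0=\bot$ forces every $X_j$ to be $\bot$. But $\tau_k$ enters $q_{\rm acc}$, so $\tau_k(\bot,\bot)\notin B$, and $p(\bot)$ is not covered. ∎

**Lemma 10.** *If $M$ does not accept $w$, then every clause that covers all of $E^+$ also covers $p(\bot)$.*

*Proof.* For each $c\in S_0$, let $\theta_c$ be a substitution by which the clause covers $p(c)$. Each argument $t$ in the clause must be a variable or a constant. Put
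$$S(t)=\{t\theta_c\mid c\in S_0\},$$
and call $t$ *doomed* if $S(t)$ is a doomed configuration. No constant is doomed, since a configuration has at least two elements. Hence there is a substitution $\theta$ with
$$t\theta=\begin{cases}\bot&\text{if $t$ is doomed,}\\ t\theta_{q_0}&\text{otherwise.}\end{cases}$$

The argument $t$ of the head has $S(t)=S_0$, which is doomed. So $\theta$ sends the head to $p(\bot)$. Now consider a body literal $\tau(t,t')$.

- If neither argument is doomed, then $\tau(t,t')\theta=\tau(t,t')\theta_{q_0}\in B$.
- If either argument is doomed, none of the facts $\tau(t,t')\theta_c$ is $\tau(\bot,\bot)$. So $f_\tau$ is defined on all of $S(t)$, and $S(t')=f_\tau(S(t))$. By (2), both arguments are doomed. The state entered by $\tau$ lies in $S(t')$ and is therefore not $q_{\rm acc}$. Hence $\tau(t,t')\theta=\tau(\bot,\bot)\in B$. ∎

This completes the proof of Theorem 6.

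**Corollary 11.** *If 2-determinate Horn clauses of unbounded depth are PAC-learnable, then* RP = NP. *If the learner needs no size bound $s$ and its polynomial time bound does not depend on the size of the target, then* RP = PSPACE.

*Proof.* We begin with the second claim, using the argument of Pitt and Valiant [11]. Run the learner for its allotted time on the uniform distribution over the $n+2$ examples, with $\varepsilon=1/(n+3)$ and $\delta=1/3$. Accept if the output is a consistent clause.

If $w\in L$, the labels come from the clause of Lemma 9. With probability at least $2/3$ the output has error at most $\varepsilon$, and so misclassifies no example. If $w\notin L$, we never accept, by Lemma 10.

Covering can be tested in polynomial time on these instances. Match the head with the example, and split the body into components connected by shared arguments. Since the predicates are partial injections, the value of one argument forces all values in its component. It suffices to try each constant for that argument. Hence $L\in\mathrm{RP}$.

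For the first claim, let $L\in\mathrm{NP}$ and let $M$ be a nondeterministic polynomial-time machine. The clause of Lemma 9 now has polynomial size, which supplies $s$. Of properties (1) and (2), only the "if" direction of (2) is lost. To compensate, add a constant $\top$ and the facts $\tau(\top,\top)$ and $\tau(\top,\bot)$ for every $\tau$. Lemma 9 is unaffected, since all new facts have first argument $\top$.

In Lemma 10, change $t\theta$ to $\top$ whenever $S(t)$ is a configuration that is not doomed. Consider a body literal $\tau(t,t')$. If neither $S(t)$ nor $S(t')$ is a configuration, $\theta$ agrees with $\theta_{q_0}$ on it. Otherwise $S(t')=f_\tau(S(t))$ as before, and both are configurations by (1). If $S(t)$ is doomed, so is $S(t')$, and the literal goes to $\tau(\bot,\bot)\in B$ as before. If $S(t)$ is not doomed, the literal goes to one of the new facts. So Lemma 10 still holds.

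Covering also remains testable in polynomial time. Each component must be mapped either into $D$, where the test above applies, or into $\{\top,\bot\}$, where its binary constraints form a 2-SAT instance. The same algorithm therefore puts $L$ in RP. ∎

## 4 Hardness of Learning Nondeterminate Horn Clauses

**Theorem 12.** *The consistency problem for 12-nondeterminate Horn clauses is PSPACE-hard, and in particular NP-hard, under polynomial-time many-one reductions. This holds even with only one negative example.*

*Proof.* In Definition 8, add to $B$ the facts $r(c,c')$ for all constants $c,c'$, where $r$ is a new predicate.

If $M$ accepts $w$ by $\tau_1,\dots,\tau_k$, take the clause
$$p(X_0)\leftarrow r(X_0,X_1),\dots,r(X_0,X_{k+1}),\ \tau_1(X_0,X_1),\dots,\tau_k(X_{k-1},X_k).$$
The $r$-literals hold for all values, so this clause is consistent by Lemma 9. It has depth one and arity two. It is not determinate in any ordering, because $X_{k+1}$ can take any value.

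If $M$ does not accept $w$, the substitution $\theta$ in Lemma 10 also sends every $r$-literal into $B$. So no clause is consistent. ∎

**Corollary 13.** *Both statements of Corollary 11 hold for 12-nondeterminate Horn clauses.*

*Proof.* Repeat that proof with the clause of Theorem 12 as target, and with $r$ true of all pairs of constants, including $\top$ when it is present. In the covering test, discard each $r$-literal whose arguments are variables or constants of the instance. ∎

## 5 Conclusion

Both of Kietz's lower bounds follow from Definition 8 and the substitution in Lemma 10. Since that lemma applies to all clauses, consistency is PSPACE-hard for every class of Horn clauses that contains the clauses of Lemma 9 or those of Theorem 12. The predicates depend on $M$ but not on $w$, so taking $L$ to be PSPACE-complete gives both theorems over a fixed finite set of predicates.

Kietz's SAT reduction yields one fact beyond the statement of his theorem: NP-hardness persists for clauses with two variables, provided the number of unary predicates may grow. Our clauses use one variable per computation step, so our proof does not address that further restriction.
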